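# Lifetime of meta-stable clustering in mean-field transformer models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ tokens drawn independently and uniformly on the circle and evolving under unnormalized self-attention. Bruno, Pasqualotto and Agazzi showed, under an unproved assumption on the mean-field equation, that the tokens come close to $k$ equally spaced clusters, where $k$ is the most unstable frequency. We remove that assumption whenever $k\ge2$ and determine how long the clusters live. They appear at time $\frac1{2\gamma}\log N$, where $\gamma$ is the largest linear growth rate, and the pattern breaks after a further time $\tau(\log N-p\log\log N)$. The constants $\tau>0$ and $p\ge0$ are deterministic, both transitions have width $O(1)$, and the exit has a limit law. We give an explicit lower bound for $\tau$. It is attained by almost every small perturbation of finitely many Fourier coefficients of the attention kernel and, when $k=2$, by the attention kernel itself outside finitely many temperatures.

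## 1 Introduction

In the model of Sander et al. (2022) and Geshkovski et al. (2025), tokens passing through a deep transformer are particles on a sphere, and depth is time. The tokens eventually collapse to one point, but simulations show long intermediate periods with several clusters. To know which state a network of given depth produces, one needs both the time at which such a period begins and the time at which it ends.

Bruno, Pasqualotto and Agazzi (2025a) studied the beginning. For uniform initialization on the circle, they proved that a $k_{\max}$-periodic profile emerges at a time of order $\log N$. Their clustering theorem (Theorem 4.5) follows this profile for a further time independent of $N$. It yields $k_{\max}$ equal clusters under their Assumption 3, which says that the profile collapses to one atom per period and which they leave open.

**Contributions.** We work on the circle, at every temperature for which $k_{\max}$ is unique and at least $2$.

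1. We prove Assumption 3, which makes the clustering theorem unconditional.
2. We extend the theorem from a bounded time interval to the whole life of the clustered state. We characterize exactly the sequences of times at which that state is observed, and we prove a limit theorem for the exit.
3. We bound the lifetime constant explicitly and prove equality in the cases listed in the abstract. The formula shows that the exit can be driven by a nonlinear harmonic of the second most unstable frequency.

**Related works.** Convergence to one cluster as $t\to\infty$ was studied by Markdahl et al. (2018) and Criscitiello et al. (2024), and proved on the circle at all temperatures by Polyanskiy et al. (2025). Chen et al. (2025) give mean-field rates for small $\beta$. Geshkovski et al. (2024) show that well-separated clusters persist for a time exponential in $\beta$, and Bruno et al. (2025b) describe their merging as $\beta\to\infty$. These results do not give the exit time from uniform initialization as $N\to\infty$; see Rigollet (2025) for a survey. The linear stability of equally spaced atoms for our transport equation, and the reduction of periodic solutions to one period, appear in Geigant and Stoll (2011).

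Like Bruno et al. (2025a), we use high-order approximate solutions in the manner of Grenier (2000). Passing a scaling exponent from one saddle to the next is the idea behind Bakhtin's (2011) theory of noisy heteroclinic networks in finite dimension. Treating a measure as a smooth density near repellers and as a functional near attractors is inspired by the anisotropic spaces used for gradient flows (Dang and Rivière, 2019).

**Structure of the paper.** Section 2 fixes notation, Section 3 states the results and outlines the argument, and Section 4 lists what remains open. The proofs are in the appendices.

## 2 Framework and notation

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, let $\mu_\infty$ be the uniform probability measure, and write $\langle f\rangle=\int f\,d\mu_\infty$ and $e_j(\theta)=e^{ij\theta}$. The tokens solve

$$\dot\theta_i=\frac1N\sum_{n=1}^NW'(\theta_i-\theta_n),\qquad \theta_i(0)\ \text{iid with law }\mu_\infty. \tag{1}$$

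Unnormalized self-attention corresponds to $W=W_\beta:=\beta^{-1}e^{\beta\cos\theta}$. The empirical measure $\mu^N_t$ solves

$$\partial_t\mu+\partial_\theta(\mu\,W'*\mu)=0. \tag{2}$$

Write $\mathsf W_1$ for the Wasserstein distance. We use three classical facts.

* Solutions of (2) satisfy $\mathsf W_1(\mu_t,\tilde\mu_t)\le e^{C|t|}\mathsf W_1(\mu_0,\tilde\mu_0)$ (Dobrushin, 1979).
* The energy $\mathcal E(\mu)=\int W*\mu\,d\mu$ increases strictly along non-stationary solutions.
* The discrepancy $D(\mu,\nu)=\sup_{\text{arcs }I}|\mu(I)-\nu(I)|$ is invariant under homeomorphisms of $\mathbb T$, and $|\int f\,d(\mu-\nu)|\le D(\mu,\nu)\int|f'|$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sqrt N\,D(\mu_0^N,\mu_\infty)$ is tight.

## 3 Dynamic meta-stability results

### 3.1 Meta-stability: setup and discussion

Near $\mu_\infty$, frequency $j$ grows at rate $\gamma_j=j^2\langle We_{-j}\rangle$. For $W_\beta$ this is $j^2I_j(\beta)/\beta$, with $I_j$ the modified Bessel function. Let $k=k_{\max}>0$ be the maximizing frequency, and put

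$$\gamma=\gamma_k,\qquad \gamma^-=\max(\gamma_{k-1},\gamma_{k+1}),\qquad a_j=\frac{\gamma-\gamma_j}{2\gamma},\qquad a=\frac{\gamma-\gamma^-}{2\gamma}.$$

When frequency $k$ reaches order one, the linear evolution of frequency $j$ has size $N^{-a_j}$. With $\vartheta_l=2\pi l/k$, the clustered states and their instability rates are

$$\nu_\Theta=\frac1k\sum_{l=0}^{k-1}\delta_{\Theta+\vartheta_l},\qquad \lambda_m=\frac1k\sum_{l=1}^{k-1}W''(\vartheta_l)(1-\cos m\vartheta_l),\qquad\lambda=\max_m\lambda_m .$$

Congruences are modulo $k$, and $[j]$ is the distance from $j$ to $k\mathbb Z$. In Fourier variables, $\lambda_m=\sum_{j\equiv m}\gamma_j-\kappa$ with $\kappa=\sum_{j\equiv0}\gamma_j$.

**Assumption 1.** $W$ is real, even and entire, $\gamma_j>0$ for $j\neq0$, and the maximum is attained only at $\pm k$, with $k\ge2$. Moreover:

* (A1) the ratios $g_n=\gamma_{nk}/\gamma_k$ satisfy $g_3<\frac19$, $g_2\le\frac12+\frac32g_3$ and $\sum_{n\ge4}g_n\le\frac1{100}$;
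* (A2) $\lambda_m>0$ for $m\not\equiv0$;
* (A3) $a_j\ge a\max([j],1)$ for $j\ne0,\pm k$.

For attention, these conditions hold automatically. Let $\beta_k$ be the inverse temperature at which $\gamma_k=\gamma_{k+1}$; thus $\beta_1\approx1.05$ and $\beta_2\approx3.17$.

**Lemma 3.1.** *For all $k\ge2$ and $\beta\in(\beta_{k-1},\beta_k)$, the kernel $W_\beta$ satisfies Assumption 1 with $k_{\max}=k$.*

### 3.2 Meta-stability: precise statements

Define $\Theta_N\in[0,2\pi/k)$ by $\int e^{-ik(\theta-\Theta_N)}d\mu_0^N>0$.

**Theorem 3.2 (Clustering phase and its lifetime).** *Under Assumption 1 there are constants $\tau>0$ and $p\ge0$, depending only on $W$, such that the times*

$$T_N^{\rm in}=\frac{\log N}{2\gamma},\qquad T_N^{\rm out}=T_N^{\rm in}+\tau(\log N-p\log\log N)$$

*have the following properties.*

*(i) For every sequence $M_N\to\infty$,*
$$\sup_{T^{\rm in}_N+M_N\le t\le T_N^{\rm out}-M_N}\mathsf W_1(\mu^N_t,\nu_{\Theta_N})\to0\quad\text{in probability.}$$

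*(ii) The process $(\mu^N_{T_N^{\rm out}+t})_{t\in\mathbb R}$ converges in law, locally uniformly in $t$, to $\frac1k\sum_l\delta_{Y_l(t)}$. Here $Y$ is an almost surely non-constant solution of the equations of motion (1) with $k$ tokens, and it tends to a regular $k$-gon as $t\to-\infty$.*

*(iii) For deterministic $t_N\ge0$, we have $\min_\Theta\mathsf W_1(\mu^N_{t_N},\nu_\Theta)\to0$ in probability if and only if $t_N-T_N^{\rm in}\to+\infty$ and $T_N^{\rm out}-t_N\to+\infty$.*

**Theorem 3.3 (The lifetime constant).** *Under Assumption 1,*

$$\tau_*:=\frac{\gamma-\gamma^-}{2\gamma}\min_{1\le m\le k/2}\frac m{\lambda_m}\ \le\ \tau\ <\ \frac1{2\lambda}.$$

*Moreover, $\tau=\tau_*$ and $p=0$ in each of the following cases.*

*(a) $W=W_\beta+\sum_{n\in S}\epsilon_n\cos n\theta$, where $\beta\in(\beta_{k-1},\beta_k)$, $k\geq 2$ and $S=\{m(k\pm1):1\le m\le k/2\}$, for Lebesgue-almost every sufficiently small $\epsilon\in\mathbb R^S$.*

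*(b) $W=W_\beta$, for all but finitely many $\beta\in(\beta_1,\beta_2)$. In this case*
$$T_N^{\rm out}=\frac{1+e^\beta(\gamma_2-\max(\gamma_1,\gamma_3))}{2\gamma_2}\,\log N .$$

**Remark 3.4.** The $m$-th harmonic of the leading frequency $k\pm1$ has size $N^{-ma}$ and then grows at rate $\lambda_m$, which explains $\tau_*$. As an illustration, keeping only nearest neighbours gives $\lambda_m\propto\sin^2(\pi m/k)$. The minimizer is then larger than $1$ for $k\ge5$, and close to $0.37k$ for large $k$.

### 3.3 Description of the proof

**Linear and quasi-linear phases.** Appendix A constructs the periodic solution $\mu_*$ that leaves $\mu_\infty$ along frequency $k$. It then expands $\mu^N$ around $\mu_*$ to any precision $N^{-b}$ with $b<\frac12$.

**Clustering phase.** Appendix B shows that the velocity of $\mu_*$ always points towards the nearest $\vartheta_l$. An $L^2$ estimate controls the early stage, and monotone polynomial moments control the rest.

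**Meta-stable phase and exit.** Appendix C reduces (2) to the motion of $k$ atoms, with a holomorphic and exponentially small remainder. This determines the growth of every term of the expansion. A completeness argument shows that some term larger than $N^{-1/2}$ excites the fastest instability, so the expansion is precise enough to locate the exit.

Appendix D proves Theorem 3.3, and Appendix E proves Lemma 3.1.

## 4 Conclusions and future works

The first clustered state occupies a window of depths whose two ends are deterministic up to $O(1)$. For the unperturbed attention kernel with $k\ge3$, Theorem 3.2 holds in full, but we have not proved $\tau=\tau_*$. When the minimizer $m$ is unique, Appendix D reduces this to the non-vanishing of one coefficient. We do not treat $k_{\max}=1$, ties between frequencies, softmax normalization or spheres of higher dimension.

## References

* D. E. Amos. Computation of modified Bessel functions and their ratios. *Math. Comp.* 28, 1974.
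* Y. Bakhtin. Noisy heteroclinic networks. *Probab. Theory Related Fields* 150, 2011.
* G. Bruno, F. Pasqualotto, A. Agazzi. Emergence of meta-stable clustering in mean-field transformer models. ICLR, 2025a. arXiv:2410.23228.
* G. Bruno, F. Pasqualotto, A. Agazzi. A multiscale analysis of mean-field transformers in the moderate interaction regime. 2025b. arXiv:2509.25040.
* S. Chen, Z. Lin, Y. Polyanskiy, P. Rigollet. Quantitative clustering in mean-field transformer models. 2025. arXiv:2504.14697.
* C. Criscitiello, Q. Rebjock, A. D. McRae, N. Boumal. Synchronization on circles and spheres with nonlinear interactions. Preprint, 2024.
* N. V. Dang, G. Rivière. Spectral analysis of Morse–Smale gradient flows. *Ann. Sci. Éc. Norm. Supér.* 52, 2019.
* R. L. Dobrushin. Vlasov equations. *Funct. Anal. Appl.* 13, 1979.
* E. Geigant, M. Stoll. Stability of peak solutions of a non-linear transport equation on the circle. 2011. arXiv:1108.5462.
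* B. Geshkovski, H. Koubbi, Y. Polyanskiy, P. Rigollet. Dynamic metastability in the self-attention model. 2024. arXiv:2410.06833.
* B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet. A mathematical perspective on transformers. *Bull. Amer. Math. Soc.* 62, 2025.
* E. Grenier. On the nonlinear instability of Euler and Prandtl equations. *Comm. Pure Appl. Math.* 53, 2000.
* J. Markdahl, J. Thunberg, J. Gonçalves. Almost global consensus on the $n$-sphere. *IEEE Trans. Automat. Control* 63, 2018.
* Y. Polyanskiy, P. Rigollet, A. Yao. Synchronization of mean-field models on the circle. 2025. arXiv:2507.22857.
* P. Rigollet. The mean-field dynamics of transformers. 2025. arXiv:2512.01868.
* M. E. Sander, P. Ablin, M. Blondel, G. Peyré. Sinkformers: transformers with doubly stochastic attention. AISTATS, 2022.
* V. R. Thiruvenkatachar, T. S. Nanjundiah. Inequalities concerning Bessel functions and orthogonal polynomials. *Proc. Indian Acad. Sci. A* 33, 1951.

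# Appendix

## A The linear and quasi-linear phases

### A.1 The periodic solution and its perturbations

Let $\mathcal A$ be the Banach algebra with norm $\|u\|=\sum_j|\hat u_j|e^{2|j|}$. The solution of (2) started from $\nu$ is $(\mathrm{id}+u(t))_\#\nu$, where $u$ starts from $0$ and

$$\dot u=F_\nu(u),\qquad F_\nu(u)(s)=\int W'(s+u(s)-s'-u(s'))\,d\nu(s').$$

Write $F=F_{\mu_\infty}$. Expanding the entire function $W$ in Fourier series shows that $F_\nu$ is entire on $\mathcal A$ and bounded on bounded sets. It also gives $\|F_\nu(u)-F(u)\|\le CD(\nu,\mu_\infty)$ for $\|u\|\le2$. By Cauchy's estimate,

$$F_\nu(u)=F(u)+W'*\nu+O\big(D(\nu,\mu_\infty)\|u\|\big),\qquad\|u\|\le1. \tag{3}$$

We have $F(0)=0$, and $L=DF(0)$ satisfies $Le_j=\gamma_je_j$. Fix a small $\varrho>0$. The equation

$$u_*(t)=-\varrho e^{\gamma t}\sin ks+\int_{-\infty}^te^{(t-r)L}(F-L)(u_*(r))\,dr,\qquad t\le0,$$

is solved by contraction in the norm $\sup_{t\le0}e^{-\gamma t}\|u(t)\|$. The solution is real, odd and $2\pi/k$-periodic. Put $X_*=\mathrm{id}+u_*$, $\mu_*=(X_*)_\#\mu_\infty$ and $v_*=W'*\mu_*$, and continue these to $t>0$ by (2).

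The profile in Assumption 3 of Bruno et al. (2025a) lies on this orbit. Indeed, their initial datum of amplitude $\alpha$ is within $O(\alpha^2)$ of the orbit, and this error is amplified by at most $C/\alpha$.

A function has *class $m$* if $h(\cdot+2\pi/k)=e^{2\pi im/k}h$. Let $A(t)=DF(u_*(t))$, and let $U(t,r)$ be its propagator, which acts on $C(\mathbb T)$ at all times and preserves classes. For $t\le0$ we have $\|A(t)-L\|\le Ce^{\gamma t}$ on $\mathcal A$. Hence $\|U(t,r)\|\le Ce^{\gamma(t-r)}$ for $r\le t\le0$. On a given class, $\gamma$ may be replaced in the last bound by the largest rate in that class. For $j\ne0,\pm k$, set

$$h_j(t)=e^{\gamma_jt}e_j+\int_{-\infty}^tU(t,r)(A(r)-L)e^{\gamma_jr}e_j\,dr=\lim_{r\to-\infty}U(t,r)e^{\gamma_jr}e_j. \tag{4}$$

Then $h_j(t)=e^{\gamma_jt}(e_j+O(e^{\gamma t}))$ for $t\le0$.

**Lemma A.1.** *For $m\not\equiv0$, the functions $h_j(0)$ with $j\equiv m$ span a dense subspace of the continuous functions of class $m$.*

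*Proof.* On the class $m$ part of $\mathcal A$, the operator $Y(r)=U(0,r)e^{rL}$ solves $Y'=-Ye^{-rL}(A(r)-L)e^{rL}$. For $r\le0$, the coefficient has norm at most $Ce^{(\gamma-\gamma^-)r}$, which is integrable. So $Y(-\infty)$ exists and is invertible. It maps $e_j$ to $h_j(0)$, and trigonometric polynomials are dense. ∎

### A.2 Expansion of the empirical measure

Fix $b\in[a,\frac12)$, to be chosen later. The set $\mathcal J=\{j\ne0,\pm k:a_j\le b\}$ is finite. Since $a_j\ge a$ and $a_j\to\frac12$, there is $b'\in(b,\frac12)$ such that no finite sum of the $a_j$ lies in $(b,b']$. For $\alpha\in\mathbb N^{\mathcal J}$, define the weight, class and rate

$$w(\alpha)=\sum\alpha_ja_j,\qquad m(\alpha)=\sum\alpha_jj,\qquad\Gamma(\alpha)=\sum\alpha_j\gamma_j=\gamma(|\alpha|-2w(\alpha)).$$

Sums and maxima over $\alpha$ always run over $0<w(\alpha)\le b$.

Let $u_\alpha=h_j$ when $\alpha$ is the $j$-th unit vector. For $|\alpha|\ge2$, let $S_\alpha$ be the coefficient of $\varepsilon^\alpha$ in $F(u_*+\sum_{0<\alpha'<\alpha}\varepsilon^{\alpha'}u_{\alpha'})$, and set

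$$u_\alpha(t)=\int_{-\infty}^tU(t,r)S_\alpha(r)\,dr. \tag{5}$$

Here $\Gamma(\alpha)>\gamma$. By induction, the integral converges, $\|u_\alpha(t)\|\le Ce^{\Gamma(\alpha)t}$, and $u_\alpha$ has class $m(\alpha)$.

Let $\mathcal H$ be the space of bounded holomorphic $2\pi$-periodic functions on $|\operatorname{Im}\theta|<1$. Call $\varepsilon\in\mathbb C^{\mathcal J}$ *real* if $\varepsilon_{-j}=\bar\varepsilon_j$. For small real $\varepsilon$, let $\rho^\varepsilon$ be the density of the image of $\mu_\infty$ under $X_*(0)+\sum\varepsilon^\alpha u_\alpha(0)$. This map is close to the identity on $|\operatorname{Im}\theta|<2$, and $2\pi\rho^\varepsilon$ is the derivative of its inverse. Hence $\varepsilon\mapsto\rho^\varepsilon\in\mathcal H$ extends holomorphically to small complex $\varepsilon$. Write $\rho_*=\rho^0$.

Rotate the tokens so that $\Theta_N=0$, and put $\xi_j=\sqrt N\,\frac ij\int e_{-j}\,d\mu_0^N$. Define

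$$T=\frac1\gamma\log\frac{\varrho\sqrt N}{2|\xi_k|},\qquad G_j=\xi_j\Big(\frac{\varrho}{2|\xi_k|}\Big)^{\gamma_j/\gamma},\qquad\varepsilon^N_j=N^{-a_j}G_j .$$

We work on the event $\Omega_K=\{\sqrt ND(\mu_0^N,\mu_\infty)\le K,\ |\xi_k|\ge1/K\}$, whose probability tends to $1$ as $N\to\infty$ and then $K\to\infty$. Constants may depend on $K$. On this event, $T=T_N^{\rm in}+O(1)$ and the $\xi_j$ are uniformly bounded.

**Proposition A.2.** *On $\Omega_K$, for large $N$, $D(\mu^N_T,\rho^{\varepsilon^N})\le CN^{-b'}$.*

*Proof.* Shift time so that the tokens start at $-T$, and let $u^N$ be their displacement. Write $\varepsilon=\varepsilon^N$ and $x=e^{\gamma t}$, so that $cN^{-1/2}\le x\le1$. The solution of $\dot u=Lu+W'*\mu_0^N$ vanishing at $-T$ is

$$N^{-1/2}\sum_{j\neq0}\xi_j(e^{\gamma_j(t+T)}-1)e_j=:-\varrho x\sin ks+\sum_{j\in\mathcal J}\varepsilon_je^{\gamma_jt}e_j+\tilde u .$$

The remainder $\tilde u$ solves the same linear equation. The largest rate left in it is below $\gamma(1-2b')$. Using $e^{y}-1\le ye^{y}$, we get $\|\tilde u\|\le Cx(Nx^2)^{-b'}$. Also $\|\varepsilon^\alpha u_\alpha\|\le Cx^{|\alpha|}(Nx^2)^{-w(\alpha)}$.

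Let $\bar u=u_*+\sum\varepsilon^\alpha u_\alpha+\tilde u$. Then $\|\bar u\|\le Cx$. The linear terms cancel at time $-T$, so $\|\bar u(-T)\|\le C/N$. Expand $F$ around $u_*$ to an order larger than $b'/a$. The monomials not cancelled by (4) and (5) have degree at least $2$ and weight above $b'$. Moreover, $F(\bar u)-F(\bar u-\tilde u)-L\tilde u=O(x\|\tilde u\|)$. Therefore

$$\partial_t\bar u-F(\bar u)-W'*\mu_0^N=O\big(x^2(Nx^2)^{-b'}\big).$$

As long as $d=u^N-\bar u$ satisfies $\|d\|\le x/2$, (3) gives $\dot d=Ld+O(x\|d\|+x^2(Nx^2)^{-b'})$. Since $b'<\frac12$, Gronwall's lemma yields $\|d\|\le CxN^{-b'}$, which closes the bootstrap. Finally, $\mu^N_T$ and $(\mathrm{id}+u^N(0))_\#\mu_\infty$ are at discrepancy $D(\mu^N_0,\mu_\infty)\le KN^{-1/2}$. ∎

## B The clustering phase

**Proposition B.1.** *Under (A1), $v_*(t,\theta)=-\frac\gamma kP(t,\theta)\sin k\theta$ with $\inf_{t\ge0,\theta}P>0$. In particular, $\mu_*(t)\to\nu_0$ as $t\to\infty$.*

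*Proof.* Rescale angles by $k$ and time by $\gamma$. With $r_n=\int\cos n\theta\,d\mu_*$, the velocity is

$$v=-2\sum_{n\ge1}\frac{g_n}nr_n\sin n\theta,\qquad\text{so}\qquad P=2\sum_{n\ge1}g_nr_n\frac{\sin n\theta}{n\sin\theta}.$$

The last fraction lies in $[-1,1]$. Put $r=r_1$ and $Z=(\sum_{n\ge2}r_n^2)^{1/2}$. By (A1), $g_2<\frac23$ and $(\sum_{n\ge2}g_n^2)^{1/2}\le0.68$.

*Step 1: the range $r\le\frac14$.* Equation (2) gives

$$\dot r=r-\Big(1-\frac{g_2}2\Big)rr_2-\sum_{n\ge2}\Big(\frac{g_n}n-\frac{g_{n+1}}{n+1}\Big)r_nr_{n+1}\ \ge\ r-rZ-0.19Z^2. \tag{6}$$

Write the density relative to $\mu_\infty$ as $1+2r\cos\theta+f$, and test (2) against $f$:

$$Z\dot Z=-\tfrac14\langle v'f^2\rangle+\sum_{n\ge2}g_nr_n^2+2r^2r_2+r\sum_{n\ge2}d_nr_nr_{n+1},\qquad d_n=\tfrac{n+1}ng_n+\tfrac n{n+1}g_{n+1}.$$

Here $\langle f^2\rangle=2Z^2$, $|v'|\le2(r+0.68Z)$, $d_2\le1.075$, and $d_n\le0.16$ for $n\ge3$. Using $rd_2|r_2r_3|\le0.58r^2r_2^2+\frac12r_3^2$, we obtain

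$$\dot Z\le\big(\tfrac23+r+0.58r^2+0.68Z\big)Z+2r^2. \tag{7}$$

As $t\to-\infty$, we have $r\sim ce^t$ with $c>0$ and $Z=O(r^2)$. Also $\dot Z\le(g+O(r))Z+2r^2$, where $g=\max_{n\ge2}g_n<\frac23$. Hence $\limsup Z/r^2\le2/(2-g)<\frac32$. So $Z$ starts below the barrier

$$H(r)=\frac{3r^2}{2-r-4r^2},\qquad\text{which satisfies } H\le2r^2\text{ for }r\le\tfrac14 .$$

While $Z\le H$, (6) gives $\dot r\ge r(1-2.2r^2)$. At a contact point $Z=H$, we would have

$$\frac{\dot Z}Z\le2+\frac r3-0.72r^2,\qquad\frac{\dot H}H\ge\Big(2+\frac r2+4r^2\Big)(1-2.2r^2).$$

The second bound exceeds the first by $r(\frac16+0.32r-1.1r^2-8.8r^3)$. The bracket is concave and positive at $0$ and $\frac14$, so contact is impossible. Thus $r$ reaches $\frac14$ at some time $t_*$, with $Z(t_*)\le\frac18$. Until then, $P\ge2(r-0.68Z)\ge r$.

*Step 2: the range $t\ge t_*$.* With $y=\cos\theta$, we have

$$\tfrac12P\ge\int Q_c(\cos\phi)\,d\mu_*(\phi)-0.01,\qquad Q_c(x)=x+c_2(2x^2-1)+c_3(4x^3-3x),$$

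where $c=(c_2,c_3)=(g_2y,\ g_3(4y^2-1)/3)$. This point lies in the convex hull of the six points $(\pm\frac12,0)$, $(\pm\frac23,\frac19)$ and $(\pm\frac13,-\frac1{27})$. Indeed, for $|y|\le\frac12$ we have $|c_2|\le\frac13$ and $-\frac1{27}\le c_3\le0$. For $|y|\ge\frac12$ we have $0\le c_3\le\frac19$ and

$$|c_2|-\tfrac12-\tfrac32c_3\le\tfrac12(1-|y|)\big(g_3(1+4|y|)-1\big)\le0 .$$

For each of the six points, we exhibit a nondecreasing $\psi\le Q_c$ on $[-1,1]$ whose integral at time $t_*$ is at least $0.016$. We use

$$\int(1-\cos\phi)^3d\mu_*=\tfrac52-\tfrac{15}4r+\tfrac32r_2-\tfrac14r_3,\qquad\int(1-\cos\phi)^4d\mu_*=\tfrac{35}8-7r+\tfrac72r_2-r_3+\tfrac18r_4 .$$

At $t_*$, Cauchy–Schwarz bounds these by $1.76$ and $3.081$.

For $c=(\frac12,0),(\frac23,\frac19),(\frac13,-\frac1{27})$, take $\psi=Q_c-\frac1{12}(1-x)^3$. The three derivatives are

$$\tfrac14(x+1)(x+5),\qquad\tfrac1{12}(11+26x+19x^2),\qquad\tfrac1{36}(49+30x-7x^2),$$

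all nonnegative on $[-1,1]$. The integral of $\psi$ is at least $\frac14-\frac{25}{192}-\frac18\big((c_2-\frac18)^2+(c_3+\frac1{48})^2\big)^{1/2}\ge0.05$.

For the other three points, put $\sigma=1-x\in[0,2]$:

| $c$ | $\psi$ | $Q_c-\psi$ | lower bound for $\int\psi$ |
|---|---|---|---|
| $(-\frac12,0)$ | $\frac14(2-\sigma^3)$ | $\frac\sigma4(2-\sigma)^2$ | $0.06$ |
| $(-\frac13,-\frac1{27})$ | $\frac{17}{54}(2-\sigma^3)$ | $\frac\sigma{54}(6-5\sigma)^2$ | $0.07$ |
| $(-\frac23,\frac19)$ | $\frac49-\frac5{36}\sigma^4$ | $\frac\sigma{36}(2-\sigma)(12+6\sigma-5\sigma^2)$ | $0.016$ |

As long as $P\ge0$, the cosine is nondecreasing along characteristics, and so are all six integrals. By convexity, $P\ge0.012$ on such an interval. By continuity, this bound holds for all $t\ge t_*$. ∎

## C The meta-stable phase and the exit

### C.1 Reduction to $k$ atoms

From now on, unmarked norms of functions of $\theta$ are those of $\mathcal H$. We consider velocities $v_*+q$, where $q$ is a locally bounded right-continuous function from $[0,\infty)$ to $\mathcal H$. A subscript $t$ on a norm denotes the supremum over $[0,t]$.

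For $z=(z^{\rm m},z^{\rm p})\in\mathbb C^k\times\mathbb C^k$, which perturbs the masses and positions of $\nu_0$, set

$$V(z)=\sum_l\big(\tfrac1k+z_l^{\rm m}\big)W'(\cdot-\vartheta_l-z^{\rm p}_l)-W'*\nu_0,\qquad f(z)=\Big(0,\ \big((W'*\nu_0+V(z))(\vartheta_l+z_l^{\rm p})\big)_l\Big).$$

Thus $\dot z=f(z)$ describes the motion of $k$ atoms.

**Lemma C.1.** *There are $\delta,\eta,C>0$ with the following property. For each $t\ge0$ there are holomorphic maps $\mathcal T(t),R(t)\in\mathcal H$ and $z(t),E(t)\in\mathbb C^{2k}$ on the ball $\{\|q\|_t<\delta,\ \|\rho-\rho_*\|<\delta\}$, vanishing at its centre, such that $|z|\le C$, $\|R\|+|E|\le Ce^{-\eta t}$, and*

$$\mathcal T=V(z)+R,\qquad\dot z=f(z)+E+\Big(0,\big((q-\mathcal T)(\vartheta_l+z_l^{\rm p})\big)_l\Big). \tag{8}$$

*If $q$ is real, $\rho$ is a probability density, and $\mu_t$ is the transport of $\rho$ by $v_*+q$, then*

$$v_*+\mathcal T=W'*\mu_t,\qquad\mathsf W_1\Big(\mu_t,\frac1k\sum_l\delta_{\vartheta_l+z_l^{\rm p}}\Big)\le C(e^{-\eta t}+|z^{\rm m}|). \tag{9}$$

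*Proof.* Let $\mathcal I_l=[\vartheta_l-\frac\pi{2k},\vartheta_l+\frac\pi{2k}]$, and let $\mathcal I'$ be the closure of the complement of these arcs. Write $\Phi^*_{s,t}$ and $\Phi_{s,t}$ for the flows of $v_*$ and $v_*+q$ from time $s$ to time $t$.

By Proposition B.1, $\mathcal I_l$ is forward invariant under $\Phi^*$ and its points approach $\vartheta_l$ exponentially. Moreover, $v_*'(t,\vartheta_l)\le-c$ and $v_*''$ is bounded. Hence, for some $\eta>0$,

$$\partial_x\Phi^*_{s,t}\le Ce^{-3\eta(t-s)}\quad\text{on }\mathcal I_l,\qquad0\le s\le t.$$

The same bound holds for the backward flow on $\mathcal I'$.

The difference $d$ between a complex trajectory of $\Phi$ and one of these reference trajectories solves $\dot d=v_*'d+O(|d|^2+\delta)$. By Duhamel's formula, $|d|\le C(|d(s)|+\delta)$ at all times, provided the right side is small. Thus, for small $\delta$, we have $|\partial_x\Phi_{s,t}|\le Ce^{-2\eta(t-s)}$ on a fixed convex complex neighbourhood of $\mathcal I_l$, and this neighbourhood contains $y_l(s):=\Phi_{0,s}(\vartheta_l)$. The backward flow is treated in the same way. Consequently,

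$$|\Phi_{s,t}(x)-y_l(t)|\le Ce^{-2\eta(t-s)}\ \ (x\in\mathcal I_l),\qquad\rho_t(x):=\rho(\Phi_{t,0}x)\,\partial_x\Phi_{t,0}(x)=O(e^{-2\eta t})\ \ (x\in\mathcal I').$$

Let $\mathsf j(s,x)=\pm(v_*+q)(s,x)\rho_s(x)$ be the inward flux at $x\in\partial\mathcal I_l$. For real data,

$$\int\varphi\,d\mu_t=\int_{\mathcal I'}\varphi\rho_t+\sum_l\Big[\int_{\mathcal I_l}\varphi(\Phi_{0,t}x)\rho(x)\,dx+\sum_{x\in\partial\mathcal I_l}\int_0^t\varphi(\Phi_{s,t}x)\,\mathsf j(s,x)\,ds\Big].$$

For entire periodic $\varphi$, the right side is defined and holomorphic for complex data. Define $v_*+\mathcal T$ by applying it to translates of $W'$, and let $m_l(t)$ be the bracket with $\varphi=1$.

By the bounds above, $\dot m_l=O(e^{-2\eta t})$, and the right side equals $\sum m_l\varphi(y_l)+O((1+t)e^{-2\eta t})$. For real data this holds uniformly over bounded Lipschitz $\varphi$. At the centre of the ball, $y_l=\vartheta_l$ and $m_l=m_l^*=\frac1k+O(e^{-2\eta t})$, so $v_*=W'*\nu_0+O(e^{-\eta t})$. Now take

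$$z=(m-m^*,\,y-\vartheta),\qquad R=\mathcal T-V(z),\qquad E=\big(\dot m-\dot m^*,\ ((v_*-W'*\nu_0+R)(y_l))_l\big).\qquad∎$$

Let $\Delta$ denote differences between two real choices of $q$ in the half ball, with the same $\rho$. By (9) and Gronwall's lemma for flows,

$$\|\Delta\mathcal T(t)\|\le Ce^{Ct}\int_0^t\|\Delta q\|\,ds. \tag{10}$$

By Cauchy's estimate, there is $t_1$ such that $\|\Delta R(t)\|\le\frac12\|\Delta q\|_t$ for $t\ge t_1$. Using (10) before $t_1$ and (8) afterwards, we get

$$\|\Delta q\|_t\le C\big(|\Delta z|_t+\|\Delta(q-\mathcal T)\|_t\big). \tag{11}$$

### C.2 The linearized dynamics

Let $\mathcal T',R',E'$ be the derivatives in $q$ at the centre of the ball, and let $V'=DV(0)$ and $B=Df(0)$. A vector $z$ has class $m$ if $z_{l+1}=e^{2\pi im/k}z_l$. The matrix $B$ vanishes on class $0$. On class $m\not\equiv0$, it has the simple eigenvalues $0$ and $\lambda_m$, the latter with eigenvector $\zeta_m=(0,(e^{im\vartheta_l})_l)$. So $B$ is diagonalizable. Also $V'\zeta_m=\sum_{j\equiv m}\gamma_je_j\ne0$.

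The *exponent* of a function $g$ of time is $\max(0,\limsup_{t\to\infty}t^{-1}\log\|g(t)\|)$. We consider systems

$$q=\mathcal T'q+g^0=V'z+R'q+g^1,\qquad\dot z=Bz+E'q+g^2. \tag{12}$$

**Lemma C.2.** *Suppose that all terms of (12) are locally bounded and of class $m$, and that $g^1,g^2$ have exponent at most $\sigma$. Then either $(q,z)$ has exponent at most $\sigma$, or $\lambda_m>\sigma$ and $e^{-\lambda_mt}(q,z)\to c\,(V'\zeta_m,\zeta_m)$ with $c\ne0$.*

*Whenever $\lambda_m>\sigma$, the limit $c$ exists (possibly zero) and*

$$c\,\zeta_m=\Pi z(0)+\int_0^\infty e^{-\lambda_mt}\,\Pi(E'q+g^2)\,dt, \tag{13}$$

*where $\Pi$ is the spectral projection onto $\zeta_m$.*

*Proof.* The argument for (11) gives $\|q\|_t\le C(|z|_t+\|g^1\|_t+\|g^0\|_{t_1})$. We also have $|E'q(t)|\le Ce^{-\eta t}\|q\|_t$, and $e^{-\eta t}$ is integrable. For any $\sigma'>\sigma$ with $\sigma'\ge\lambda_m$, Duhamel's formula and Gronwall's lemma then give

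$$|z|_t\le Ce^{\sigma't}\Big(|z(0)|+\|g^0\|_{t_1}+\int_0^\infty e^{-\sigma's}\big(\|g^1\|_s+|g^2(s)|\big)ds\Big). \tag{14}$$

So the exponent $\Lambda$ of $(q,z)$ is finite. If $\Lambda>\sigma$, then $z$ has exponent $\Lambda$, and $\dot z-Bz=O(e^{(\Lambda-\epsilon)t})$ for some $\epsilon>0$. Integrating each eigencomponent shows that $\Lambda=\lambda_m$ and that the limit is nonzero. Formula (13) is Duhamel's formula. ∎

Let $h(t)=U(t,0)h(0)$ be continuous and of class $m\not\equiv0$. Its velocity perturbation is $q(t)=-\langle W''(\cdot-X_*(t))h(t)\rangle$. Since $\dot h=v_*'(X_*)h+q(X_*)$, for $t\ge t_0\ge0$ we have

$$h(t)=\partial_x\Phi^*_{t_0,t}(X_*(t_0))\,h(t_0)+\int_{t_0}^t\partial_x\Phi^*_{r,t}(X_*(r))\,q(r,X_*(r))\,dr. \tag{15}$$

Set $q=0$ before $t_0$. By (15) and (9), $q=\mathcal T'q+g$, where

$$g(t)=-\mathbf 1_{t\ge t_0}\big\langle W''(\cdot-X_*(t))\,\partial_x\Phi^*_{t_0,t}(X_*(t_0))\,h(t_0)\big\rangle .$$

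Linearizing (8) gives (12) with $g^0=g^1=g$, $g^2=(0,(g(\vartheta_l))_l)$, and $z=0$ up to time $t_0$.

For $t_0=0$, we have $\|g(t)\|\le C\|h(0)\|_\infty$, because $\int\partial_x\Phi^*_{0,t}\,dx=2\pi$. By (14), the relation

$$e^{-\lambda_mt}q(t)\to\ell(h(0))\,V'\zeta_m$$

therefore defines a linear functional $\ell$, bounded in the supremum norm. If $\ell(h(0))=0$, then $q$ has exponent $0$.

**Lemma C.3.** *For each $m\not\equiv0$, there is $j\equiv m$ with $\ell(h_j(0))\ne0$.*

*Proof.* By Lemma A.1, it suffices to show that $\ell\ne0$. Choose a continuous $\chi$ of class $m$, supported in $\bigcup\mathcal I_l$, with $\chi(0)=1$. For large $t_0$, prescribe $h(t_0)=\chi\circ X_*(t_0)$ and solve backwards to time $0$.

Then $g$ is bounded uniformly in $t_0$, so (14) gives $\|q\|_t\le Ce^{\lambda_m(t-t_0)}$. Since $\mu_*(t_0)\to\nu_0$, for fixed $r$ we have $g(t_0+r)\to e^{-\kappa r}V'\zeta_m$. Hence $g^2(t_0+r)\to(\lambda_m+\kappa)e^{-\kappa r}\zeta_m$. By (13) and dominated convergence,

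$$e^{\lambda_mt_0}\ell(h(0))=\int_0^\infty(\lambda_m+\kappa)e^{-(\lambda_m+\kappa)r}dr+o(1)+O(e^{-\eta t_0})\to1.\qquad∎$$

Apply the lemma to a class with $\lambda_m=\lambda$, and call the resulting frequency $j_0$. **We now fix $b<\frac12$ with $b\ge a_{j_0}$ and $b\ge\lfloor k/2\rfloor a$.** This is possible by (A3).

### C.3 Growth of the expansion

For real $\varepsilon$, let $v_*+q^\varepsilon$ be the velocity of the solution of (2) started from $\rho^\varepsilon$. On bounded time intervals it is analytic near $\varepsilon=0$, because $\dot u=F(u)$ is an analytic equation in $C(\mathbb T)$. It satisfies $q^\varepsilon=\mathcal T(q^\varepsilon,\rho^\varepsilon)$.

Let $q_\alpha$ and $z_\alpha$ be the Taylor coefficients of $q^\varepsilon$ and $z(q^\varepsilon,\rho^\varepsilon)$. By rotation equivariance they have class $m(\alpha)$. They solve (12), with sources that are multilinear in the lower coefficients and in the coefficients of $\rho^\varepsilon$. By Cauchy's estimate, these multilinear maps are bounded uniformly in $t$ for the norms $\|\cdot\|_t$. Those coming from $R$ and $E$ carry a factor $e^{-\eta t}$.

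By Lemma C.2 and induction, the exponent $\Lambda_\alpha$ of $(q_\alpha,z_\alpha)$ is finite. Define

$$\omega=\max_\alpha\frac{\Lambda_\alpha}{w(\alpha)},\qquad\tau=\frac1\omega .$$

By the choice of $j_0$,

$$\omega b'>\omega a_{j_0}\ge\lambda. \tag{16}$$

**Lemma C.4.** *There are vector polynomials $P_\alpha$, not all zero, and $\epsilon>0$ such that*
$$z_\alpha(t)=e^{\omega w(\alpha)t}\big(P_\alpha(t)+O(e^{-\epsilon t})\big).$$
*If $\alpha$ is minimal with $P_\alpha\ne0$, then $\omega w(\alpha)=\lambda_{m(\alpha)}$.*

*Proof.* Write $\dot z_\alpha=Bz_\alpha+f_\alpha+E_\alpha$. Here $f_\alpha$ is a sum of multilinear terms in lower coefficients of $z$, of total weight $w(\alpha)$. Since $\Lambda_{\alpha'}\le\omega w(\alpha')$ for all $\alpha'$, we have $E_\alpha=O(e^{(\omega w(\alpha)-\eta/2)t})$. By induction, $f_\alpha$ has the stated form.

Integrating each eigencomponent gives the stated form for $z_\alpha$, plus homogeneous terms with rates above $\omega w(\alpha)$. These are absent by the definition of $\omega$. An index attaining the maximum has $P_\alpha\ne0$. For a minimal such index, the polynomial part of $f_\alpha$ vanishes, so $e^{\omega w(\alpha)t}P_\alpha$ solves $\dot z=Bz$ in class $m(\alpha)$. ∎

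Set

$$p=\max_{P_\alpha\ne0}\frac{\deg P_\alpha}{w(\alpha)},\qquad\phi(t)=(1+\omega t)^pe^{\omega t}.$$

By Lemma C.4 and (8), there are vectors $c_\alpha$, not all zero, such that

$$\|q_\alpha(t)\|\le C\phi(t)^{w(\alpha)},\qquad z_\alpha(t)/\phi(t)^{w(\alpha)}\to c_\alpha . \tag{17}$$

### C.4 Combining the phases

Put $q^N(t)=W'*\mu^N_{T+t}-v_*(t)$, $z^N=z(q^N,\rho^{\varepsilon^N})$ and $x(t)=\phi(t)/N$.

**Proposition C.5.** *There is $x_0=x_0(K)>0$ such that on $\Omega_K$, for large $N$ and all $t\ge0$ with $x(t)\le x_0$,*

$$z^N(t)=\sum_\alpha N^{-w(\alpha)}G^\alpha z_\alpha(t)+O(x(t)^{b'}),\qquad\|q^N-\mathcal T(q^N,\rho^{\varepsilon^N})\|_t\le CN^{-b'}.$$

*Moreover, the inequality in (9) holds for $\mu^N_{T+t}$ and $z^N$, with an additional error $CN^{-b'}$.*

*Proof.* Transport both $\mu^N_T$ and $\rho^{\varepsilon^N}$ by the same velocity $v_*+q^N$. Their discrepancy is constant in time, so it stays below $CN^{-b'}$ by Proposition A.2. This proves the last two assertions as long as $\|q^N\|_t<\delta$.

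Let $\bar q=\sum\varepsilon^\alpha q_\alpha$ and $\bar z=z(\bar q,\rho^\varepsilon)$. By (17), for a small $c$, the pair $(\bar q,\rho^\varepsilon)$ lies in the half ball of Lemma C.1 whenever $|\varepsilon_j|\le(c/\phi(t))^{a_j}$ for all $j$. On this polydisc, the functions

$$\bar q(t)-\mathcal T(\bar q,\rho^\varepsilon)(t)\qquad\text{and}\qquad\bar z(t)-\sum\varepsilon^\alpha z_\alpha(t)$$

are holomorphic and uniformly bounded. Their Taylor coefficients of weight at most $b'$ vanish. By Cauchy's estimates, both are $O(x^{b'})$ at $\varepsilon=\varepsilon^N$ when $x\le x_0$.

Let $\Delta q=q^N-\bar q$ and $\Delta z=z^N-\bar z$. At time $0$, we have $\Delta z=0$ and $\Delta q=O(N^{-b'})$. Suppose that $\|\Delta q\|_s\le x(s)^a$ for $s\le t$. Then $|z^N|+|\bar z|\le Cx^a$. Since $x\ge1/N$, (11) and (8) give

$$\|\Delta q\|_t\le C(|\Delta z|_t+x^{b'}),\qquad\Delta\dot z=B\Delta z+O\big((x^a+e^{-\eta t})|\Delta z|_t+x^{b'}\big).$$

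Because $\dot x\ge\omega x$, the coefficient $x^a+e^{-\eta t}$ has bounded integral while $x\le x_0$. Gronwall's lemma and (16) yield

$$|\Delta z|_t\le C\int_0^te^{\lambda(t-s)}x(s)^{b'}ds\le Cx(t)^{b'}.$$

As $b'>a$, the bootstrap closes for small $x_0$. ∎

**Proof of Theorem 3.2.** Put $s_N=T_N^{\rm out}-T_N^{\rm in}$. Then $x(s_N+t)\to e^{\omega t}$, locally uniformly in $t$.

*(i)* By Proposition C.5 and (17), $\mathsf W_1(\mu^N_{T+t},\nu_0)\le C(e^{-\eta t}+x(t)^a)$ on $\Omega_K$ while $x(t)\le x_0$. Since $T=T_N^{\rm in}+O(1)$, the claim follows by undoing the rotation and letting $K\to\infty$.

*(ii)* First take any sequence of initial configurations in $\Omega_K$ along which $G$ converges, and denote the limit again by $G$. By (8) and Proposition C.5, the functions $z^N(s_N+\cdot)$ are locally equicontinuous on a fixed half-line $t\le t_K$. Every limit point $Z$ solves $\dot Z=f(Z)$ and satisfies

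$$Z(t)=\sum_\alpha c_\alpha G^\alpha e^{\omega w(\alpha)t}+O(e^{\omega b't}),\qquad t\to-\infty. \tag{18}$$

Two such solutions obey $|Z-\tilde Z|(t)\le Ce^{\lambda(t-s)}|Z-\tilde Z|(s)$. By (16), the right side tends to $0$ as $s\to-\infty$. So $Z$ is determined by $G$, and the whole sequence converges.

The mass components of $Z$ are constant, hence zero. Therefore $\mu^N_{T+s_N+t}$ converges to $\frac1k\sum\delta_{\vartheta_l+Z^{\rm p}_l(t)}$ for $t\le t_K$. Dobrushin's estimate extends this to all $t$.

For random tokens, the central limit theorem gives joint convergence in law of $(\Theta_N,\,T-T_N^{\rm in},\,G)$. The limit of $(G_j)_{j>0}$ has a density. Skorokhod's representation along subsequences, including the tight variable $\sqrt ND(\mu_0^N,\mu_\infty)$, now gives convergence in law.

For some weight $w\le b$, the polynomial $\sum_{w(\alpha)=w}c_\alpha G^\alpha$ in $(G_j,\bar G_j)_{j>0}$ is not identically zero. It is therefore almost surely nonzero, and (18) shows that $Z$ is almost surely non-constant.

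*(iii)* Sufficiency follows from (i). For necessity, note that all $\nu_\Theta$ have the same energy.

If $t_N\le T_N^{\rm in}+M$ along a subsequence, Proposition A.2 gives $\mathcal E(\mu^N_{t_N})\le\mathcal E(\mu_*(C))+o(1)$ on $\Omega_K$, and $\mathcal E(\mu_*(C))<\mathcal E(\nu_0)$.

If $t_N\ge T_N^{\rm out}-M$ along a subsequence, then $\mathcal E(\mu^N_{t_N})\ge\mathcal E(\mu^N_{T^{\rm out}_N-M})$. By (ii), the right side converges in law to a variable almost surely larger than $\mathcal E(\nu_0)$. In both cases convergence is impossible. ∎

## D The lifetime constant

### D.1 The bounds and a criterion for equality

By (16), $\tau\le a_{j_0}/\lambda<1/(2\lambda)$. By Lemma C.4, $\tau=w(\alpha)/\lambda_{m(\alpha)}$ for some $\alpha$. Condition (A3) gives $w(\alpha)\ge a[m(\alpha)]$, so $\tau\ge\tau_*$.

Suppose that $m/\lambda_m$ has a unique minimizer $m$, and choose $j\in\{k-1,k+1\}$ with $a_j=a$. Write $u_n,q_n$ for the coefficients of $\varepsilon_j^n$, and put $J=mj$. By Lemma C.2 and induction, the coefficients of order $n$ have exponent at most $n\max_{n'\le n}\lambda_{n'}/n'$. The sources for $q_m$ thus have exponent below $\lambda_m$, and

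$$e^{-\lambda_mt}q_m(t)\to c\,V'\zeta_J$$

for some $c\in\mathbb C$. *We claim that $c\ne0$ implies $\tau=\tau_*$ and $p=0$.*

The first equality follows from the definition of $\omega$. By uniqueness of the minimizer, every index with $\omega w(\alpha)=\lambda_{m(\alpha)}$ then has weight $ma$. Hence $P_\alpha\ne0$ implies $w(\alpha)\ge ma$. A minimal index with $\deg P_\alpha>0$ would need a nonzero polynomial part in $f_\alpha$, which forces $w(\alpha)\ge2ma$. It would also need the resonance $\omega w(\alpha)=\lambda_{m(\alpha)}$, which forces $w(\alpha)=ma$. So $p=0$.

### D.2 Proof of Theorem 3.3(a)

Use the rates $\gamma_n$, $n\in S$, as parameters. No element of $S$ is a multiple of $k$, so $u_*$ and (A1) are unaffected. Conditions (A2) and (A3) persist under small perturbations, by the strict inequalities in Appendix E. The rates $\lambda_1,\dots,\lambda_{\lfloor k/2\rfloor}$ depend on disjoint sets of parameters, so the minimizer $m$ is unique almost everywhere.

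Fix $j$, $m$ and all parameters except $x=\gamma_J$, which we allow to increase beyond the small range. The coefficients of order $n<m$ do not depend on $x$, because their classes differ from $\pm J$. The bounds of Lemma C.1 and (14) are locally uniform in $x$, also for $x$ slightly complex. By (13),

$$c=c^0(x)+\ell_x(u_m(0)),$$

with $c^0$ and $\ell_x$ analytic in $x$. In class $J$, the integral (4) converges for every $x>0$. Hence $\mathcal D(x):=\ell_x(h_J(0))$ is analytic on a half-line containing the parameter range.

*Step 1: $\mathcal D(x)\ne0$ for large $x$.* If $2J\not\equiv0$, put $h=h_J$ and $\chi=e^{iJX_*}$. Otherwise, let $h$ be the even part of $h_J$ and put $\chi=\sqrt2\cos JX_*$. In both cases,

$$\dot h=A_0(t)h+x\,\chi\langle\bar\chi h\rangle .$$

Here $A_0$ and $\dot\chi$ are bounded in $L^2$, uniformly in $t$ and $x$. Also $\|\chi\|_{L^2}$ is bounded below, being continuous and positive with positive limits at $\pm\infty$.

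Let $y$ and $y_\perp$ be the norms of the components of $h$ parallel and orthogonal to $\chi$. Then

$$\dot y\ge(x/C-C)y-Cy_\perp,\qquad\dot y_\perp\le C(y+y_\perp).$$

For large $x$, the cone $y_\perp\le y$ is invariant, and it contains $h$ near $t=-\infty$. Thus $y$ grows exponentially. Since $y\le C\|q\|$, the velocity perturbation has positive exponent, and $\mathcal D(x)\ne0$.

So $\mathcal D$ has countably many zeros. For $m=1$ we have $c=\mathcal D$, and Fubini's theorem concludes.

*Step 2: the case $m\ge2$.* By rotation invariance of $F$ and induction, $e^{-n\gamma_jt}u_n$ is a multiple of $e_{nj}$ up to $O(e^{\gamma t})$. Likewise,

$$S_m=e^{m\gamma_jt}\big(\sigma(x)e_J+O(e^{\gamma t})\big),$$

with $\sigma$ affine in $x$. Thus $u_m(0)$ is analytic for $x<m\gamma_j$. For $x$ near $m\gamma_j$, (4) gives $U(0,r)e^{xr}e_J=h_J(0)+O(e^{\gamma r})$. Inserting this in (5), we find

$$(m\gamma_j-x)\,c\to\sigma(m\gamma_j)\,\mathcal D(m\gamma_j)\qquad\text{as }x\uparrow m\gamma_j. \tag{19}$$

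To see that $\sigma(m\gamma_j)\ne0$, let $d_ne^{n\gamma_jt}$ be the leading term, as $t\to-\infty$, of the coefficient of $\varepsilon_j^n$ in $\int e_{-nj}\,d\mu$. Equation (2) gives $d_1=-ij$ and

$$(n\gamma_j-\gamma_{nj})\,d_n=n\sum_{n'=1}^{n-1}\frac{\gamma_{n'j}}{n'}\,d_{n'}d_{n-n'} .$$

For $2\le n\le m$ we have $n\gamma_j>\gamma$, so all ratios $d_n/d_1^n$ are positive. Hence $d_m$ has a pole at $x=m\gamma_j$. But $d_m$ equals $-iJ\sigma(x)/(m\gamma_j-x)$ plus a constant, so $\sigma(m\gamma_j)\ne0$.

Finally, $\mathcal D$ does not depend on $\gamma_j$, since $j\not\equiv\pm J$. The limit (19) is therefore nonzero for all but countably many $\gamma_j$. For those values, $c$ has countably many zeros in $x$. Fubini's theorem concludes. ∎

### D.3 Proof of Theorem 3.3(b)

Here $k=2$ and $\lambda_1=e^{-\beta}$. Let $\beta_0$ solve $\gamma_2+\gamma_3=\gamma_1$. The ratio $(\gamma_2+\gamma_3)/\gamma_1$ increases with $\beta$ and exceeds $1.3$ at $\beta=1$, so $\beta_0<1$.

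Keep $k=2$ for all $\beta\in[\beta_0,\beta_2]$. The construction of $u_*$ works among $\pi$-periodic functions, with one $\varrho$ for the whole interval. The proof of (A1) uses only $\gamma_3\le\gamma_2$, so Proposition B.1 and Lemmas C.1 and C.2 apply. On odd frequencies, the largest rate is $\max(\gamma_1,\gamma_3)$. Thus (4) defines $h_1$ on the whole interval and $h_3$ for $\beta>\beta_0$.

Put $c_j(\beta)=\ell_\beta(h_j(0))$. By D.1, it suffices to prove that $c_1$ and $c_3$ are analytic and not identically zero.

*Step 1: analyticity.* For $t\le0$, the functions $u_*$ and $h_j$ are holomorphic in $\beta$ by construction. Fix a real $\bar\beta$ and its reference velocity $v_*$, and replace $W$ by $W_\beta$ in the definition of $\mathcal T$.

Restrict to odd $\pi$-periodic $q$ and even $\pi$-periodic $\rho$ of mass one. By symmetry and conservation of mass, $y_l=\vartheta_l$ and $m_l=\frac12+O(e^{-\eta t})$. On this subspace, therefore, $\|\mathcal T'q(t)\|\le Ce^{-\eta t}\|q\|_t$. Together with (10), this makes $I-\mathcal T'$ invertible on bounded functions on $[0,\infty)$.

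By the implicit function theorem, the velocity of the periodic solution is holomorphic in $\beta$, uniformly in $t\ge0$. Linearizing (8) there gives (12) with the matrices of $W_\beta$, up to terms $O(e^{-\eta t}|z|)$, with uniform constants. By (14), the limit (13) converges locally uniformly in $\beta$. So $c_j$ is analytic.

*Step 2: $c_1\ne0$ for $\beta\le1$.* The function $W_o=\beta^{-1}\sinh(\beta\cos\theta)$ satisfies, on $[0,\pi]$,

$$W_o'''=\sin\theta\,\big[(1-\beta^2\sin^2\theta)\cosh(\beta\cos\theta)+3\beta\cos\theta\sinh(\beta\cos\theta)\big]\ge0 .$$

Let $h$ be the even part of $h_1$, and write $X=X_*(t,s)$, $X'=X_*(t,s')$. For $s\in[0,\frac\pi2]$,

$$\dot h(s)=v_*'(X)h(s)+\frac1\pi\int_0^{\pi/2}\big[W_o''(\pi-X-X')-W_o''(|X-X'|)\big]h(s')\,ds' .$$

The kernel is nonnegative, so (4) gives $h\ge0$ on $I=[-\frac\pi2,\frac\pi2]$, and $h\not\equiv0$. Next,

$$\frac d{dt}\int_Ih\,ds=\int_Ih(s)\,\frac1\pi\int_IW''(X-X'+\pi)\,ds'\,ds .$$

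As $t\to\infty$, the inner mean equals $W''(X+\pi)+o(1)$ uniformly, and $W''>0$ on $[\frac\pi2,\frac{3\pi}2]$. Hence $\|h\|_{L^1}$ grows exponentially.

On the other hand, $\int\partial_x\Phi^*_{r,t}\,d\mu_*(r)\le C$, since the derivative is bounded on each $\mathcal I_l$ and the density is bounded on $\mathcal I'$. So (15) gives $\|h(t)\|_{L^1}\le C+C\int_0^t\|q\|$. Therefore $q$ has positive exponent, and $c_1\ne0$.

*Step 3: $c_3\not\equiv0$.* We have

$$(A(r)-L)e_3=e^{\gamma_2r}(\sigma e_1+\sigma'e_5)+O(e^{2\gamma_2r}),\qquad D^2F(0)[e_{-2},e_3]=i(3\gamma_3-2\gamma_2-\gamma_1)e_1 .$$

At $\beta_0$, the last bracket equals $2\gamma_3-3\gamma_2<0$, so $\sigma\ne0$. Duhamel's formula bounds $\|U(0,r)e_5\|_{\mathcal A}$ by $C(1+|r|)e^{\max(\gamma_5,\gamma_1-\gamma_2)|r|}$. Hence only the $e_1$ term is singular in (4) as $\beta\downarrow\beta_0$, and

$$(\gamma_2+\gamma_3-\gamma_1)\,c_3(\beta)\to\sigma\,c_1(\beta_0)\ne0 .$$

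Thus $c_1$ and $c_3$ have finitely many zeros in $[\beta_1,\beta_2]$. ∎

## E Auxiliary results: proof of Lemma 3.1

Let $s_n=I_{n+1}(\beta)/I_n(\beta)$, which increases from $0$ to $1$ with $\beta$. We use the standard recurrence, the Turán inequalities of Thiruvenkatachar and Nanjundiah (1951), and the bound of Amos (1974):

$$\frac1{s_{n-1}}=\frac{2n}\beta+s_n,\qquad\frac n{n+1}<\frac{s_n}{s_{n-1}}<1,\qquad s_n\le\exp\Big(-\operatorname{arsinh}\frac{n+1/2}\beta\Big).$$

In particular, for $j\ge2$,

$$\frac j{j+1}(1-j^{-2})^2<\frac{\gamma_{j-1}\gamma_{j+1}}{\gamma_j^2}<(1-j^{-2})^2. \tag{20}$$

So $(\gamma_j)_{j\ge1}$ is strictly log-concave, and $k_{\max}=k$ exactly for $\beta\in(\beta_{k-1},\beta_k)$.

**Condition (A1).** We use only $s_k\le(k/(k+1))^2$. The ratios $\Pi_n=s_{nk}\cdots s_{nk+k-1}$ decrease in $n$, and

$$g_2=4\Pi_1,\qquad g_3=9\Pi_1\Pi_2,\qquad\sum_{n\ge4}g_n\le\Pi_1\Pi_2\sum_{n\ge4}n^2\Pi_3^{n-3}.$$

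*Case $k=2$.* At $\beta=3.2$, run the recurrence downward from $0<s_8<\beta/18$. It gives

$$s_7<0.2,\quad s_6<0.22,\quad s_5<0.253,\quad s_4<0.297,\quad s_3<0.3577,\quad s_2>\tfrac49 .$$

So $\beta_2<3.2$, and the upper bounds hold for $\beta\le\beta_2$. They give $g_2\le0.636$, $g_3<0.108$ and a tail below $0.0095$. The Turán inequality gives $s_4s_5\ge\frac25s_2s_3$, that is, $g_3\ge\frac9{40}g_2^2$. Finally, $g\le\frac12+\frac{27}{80}g^2$ on $[0,0.636]$.

For $k\ge3$, it suffices to show $\Pi_1\le\frac18$ and $\Pi_2\le\frac1{16}$.

*Case $k=3$.* The same recurrence at $\beta=6.4$ gives $s_6<0.395$, $s_5<0.443$, $s_4<0.5$ and $s_3>\frac9{16}$. Hence $\beta_3<6.4$, and both bounds follow.

For $k\ge4$, the inequality $2(k+1)/\beta>1/s_k-s_k$ gives $\frac1\beta>\frac{2k+1}{k(k+1)^2}$.

*Case $k=4$.* We have $s_4\le0.64$, and Amos's bound gives $s_5<0.621$, $s_6<0.574$, $s_7<0.532$ and $s_8<\frac12$. Both bounds follow.

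*Case $k\ge5$.* Here $k^2/\beta>\frac32$. By Amos's bound and the concavity of $\operatorname{arsinh}$,

$$-\log\Pi_n\ge5\int_n^{n+1}\operatorname{arsinh}(0.3x)\,dx\ge\tfrac52\big(\operatorname{arsinh}(0.3n)+\operatorname{arsinh}(0.3n+0.3)\big).$$

This exceeds $2.16>\log8$ for $n=1$, and $3.4>\log16$ for $n=2$.

**Condition (A2).** It suffices that $W_\beta''=(\beta\sin^2\theta-\cos\theta)e^{\beta\cos\theta}$ be positive on $[2\pi/k,\pi]$. This is clear on $[\frac\pi2,\pi]$, which settles $k\le4$. For $k\ge5$, Amos's bound and $s_{k-1}>(1-1/k)^2$ give

$$\frac{2k-1}\beta\le\frac1{s_{k-1}}-s_{k-1}<\frac{2(2k-1)}{(k-1)^2}.$$

So $\beta\sin^2\theta\ge\frac12(k-1)^2(4/k)^2>1$ on $[2\pi/k,\frac\pi2]$.

**Condition (A3).** For $k\le3$, this follows from unimodality. Let $k\ge4$ and $\epsilon=2a$. The lower bound in (20) at $j=k$ gives $\epsilon\le(k+2)/(2k^2)$. For $1\le n\le k/2-1$, it follows that $1/\epsilon-n>\frac57(k+n)$; the worst case reduces to $3k^2-10k+24>0$.

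Put $b_n=1-n\epsilon$. Since $k+n\ge5$,

$$\frac{b_{n-1}b_{n+1}}{b_n^2}=1-\frac1{(1/\epsilon-n)^2}>1-\frac{49}{25(k+n)^2}\ge\Big(1-\frac1{(k\pm n)^2}\Big)^2 .$$

By (20), the sequence $\gamma_{k\pm n}/(\gamma b_n)$ is strictly log-concave for $0\le n\le k/2$. It equals $1$ at $n=0$ and is at most $1$ at $n=1$. Hence $a_{k\pm n}>na$ for $2\le n\le k/2$. The remaining frequencies follow from unimodality and $[j]\le\lfloor k/2\rfloor$.

For every $k\ge2$, the inequality in (A3) is thus strict, with a uniform gap, unless $|j|=k\pm1$. ∎
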